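# Breiman's bias: cluster sizes and shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel K-means with a small bandwidth cuts the density mode away from the rest of the data. Marin, Tang, Ben Ayed and Boykov explained this by a limiting Gini criterion whose optimum is a single point. We ask how much data is actually cut away, and in what shape. For $K$ clusters and Gaussian bandwidth $\sigma$ in dimension $N\ge2$ we prove a *cube-root law*: whenever $K\sigma^N$ is small, one cluster contains everything except a fraction of order $(K\sigma^N)^{1/3}$ around the highest mode. For fixed $K$, the other clusters have diameter of order $\sigma^{1/3}$ and converge to solutions of an isoperimetric problem with a quadratic potential. For $K=2$ and $N\ge3$ the limit is a unique convex body, which agrees with the density level sets only if the mode is isotropic. For $K\to\infty$ the union of the small clusters converges to an ellipsoid. The results hold for populations and for finite samples, including those with Scott's bandwidth.

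## 1 Introduction

Kernel K-means, also called average association, favours small dense clusters when its bandwidth is small [3]. Marin et al. [1] named this effect *Breiman's bias*, after a similar property of decision trees [2]. They approximated the objective by a continuous Gini criterion and proved that its supremum is approached by shrinking one cluster to the density mode. They also noted that real clusters stop shrinking at some positive size. The Gini criterion cannot predict that size, because it does not contain the bandwidth.

This paper determines the size and shape of the isolated clusters. Section 2 identifies a boundary term missing from the Gini approximation. Roughly, a cluster of radius $u$ loses $u^2$ by spreading away from the mode and $\sigma/u$ through its boundary. This suggests $u\approx\sigma^{1/3}$, which is much wider than the kernel.

Section 3 proves this law without any regularity assumption on the clusters, uniformly in their number. In particular, over-clustering cannot remove the bias before $K$ reaches order $\sigma^{-N}$. Sections 4 and 5 find the limiting shapes for few and for many clusters.

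### 1.1 Kernel K-means

Let $k_\sigma$ be the density of the normal distribution $\mathcal N(0,\sigma^2I)$ on $\mathbb R^N$, and let $\kappa(x,y)=k_\sigma(x-y)$. For a data distribution $\mu$, put
$$A(S,T)=\int_S\int_T\kappa\,d\mu\,d\mu,\qquad a(S)=\frac{A(S,S)}{\mu(S)},$$
with $a(S)=0$ for null sets. We call $a(S)$ the *association* of $S$. An *optimal clustering* is a partition into $K\ge2$ sets maximizing
$$\textbf{(kernel K-means criterion)}\qquad \sum_{k=1}^K a(S^k).\tag{1}$$

The criterion extends to fractional assignments as a convex, weak-* continuous function, since each term is a squared Hilbert norm divided by a linear function. Its maximum is therefore attained at a partition. Splitting a cluster into parts with different kernel means increases (1), so no optimal cluster is null in our setting.

The *background* $G$ is a cluster of smallest association. The other $J=K-1$ clusters are *foreground* clusters, and $F$ is their union. After moving a null set to $G$, each foreground cluster $S$ lies in the support of $\mu|_S$.

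Throughout, $\rho$ is a Lipschitz probability density with a unique global maximum, placed at the origin, and
$$\rho(x)=M-q(x)+o(|x|^2),\qquad q(x)=\tfrac12x^THx,\qquad H\succ0.\tag{2}$$
There may be any number of lower modes. Since $\rho$ vanishes at infinity, $M-\rho(x)\ge c\min\{1,|x|^2\}$. Write $\bar\rho=\int\rho^2<M$. Unless stated otherwise, $N\ge2$, and positive constants $c,C$ depend only on $\rho$.

With $\beta=1/\sqrt{2\pi}$, define three lengths:
$$r=(\beta M\sigma)^{1/3},\qquad R=rJ^{1/(3N)},\qquad \ell=RJ^{-1/N}.\tag{3}$$
They satisfy $\beta M\sigma=R^2\ell$ and $J\ell^N=R^N$. We will see that $R$ is the scale of the foreground and $\ell$ is the scale of a typical foreground cluster.

All limits are along sequences with $K\sigma^N\to0$. Hence $\sigma\ll\ell\le R\to0$. The measure $\mu$ is either $\rho\,dx$ or the empirical measure of $n$ independent points from $\rho$, where
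$$n\sigma^NR^4/\log n\to\infty.\tag{4}$$
For samples, every statement holds on events whose probability tends to one.

### 1.2 Related criteria and their known limits

The Gini limit [1, 4] locates the bias but gives it no size or shape. Vankadara et al. [5] proved that kernel K-means can fail to recover the components of a nonparametric mixture.

For cut criteria, convergence to perimeter problems is well developed [6, 7, 8], and we use a compactness theorem from that work. Those limiting clusters are macroscopic. Here the clusters vanish, and their scale must be found first.

Our limit for fixed $K$ is a version of Caroccia's Cheeger clusters [9], with a potential in place of a container. Bucur and Fragalà [10] proved honeycomb asymptotics for the related planar min–max problem. For a single set, the closest results are the convexity theorems of Caselles and Chambolle [13] and the uniqueness of the Cheeger set of a convex body [14].

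For many clusters we use the localization and Lagrange multiplier method of quantization theory [11]. Bourne, Schmitzer and Wirth [12] showed that unbalanced quantization can neglect regions of low density entirely. Such arguments describe where most clusters lie. Locating every foreground point requires the exchange arguments of Section 3.

## 2 Boundary correction to the Gini criterion

Section 2.1 puts samples and populations in one framework. Section 2.2 expands the association of a set near the mode.

### 2.1 Samples as continuous data

Our proofs use only optimality among Borel partitions and the following properties. The measure $\mu$ has a density $\hat\rho$, and, with $d(x)=\int\kappa(x,y)\,d\mu(y)$,
$$\begin{gathered}\|\hat\rho-\rho\|_\infty=o(1),\qquad \|d-\rho\|_\infty=o(R^2),\\ (1-o(1))\,k_{\sigma_-}(x-y)\le\kappa(x,y)\le(1+o(1))\,k_{\sigma_+}(x-y),\end{gathered}\tag{5}$$
for some $\sigma_\pm=(1+o(1))\sigma$. In particular,
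$$\int\kappa(x,y)\,|x-y|\,d\mu(y)\le C\sigma.\tag{6}$$
For the population, (5) holds because $\|k_\sigma*\rho-\rho\|_\infty\le C\sigma=o(R^2)$.

For a sample, choose $\varepsilon\to0$ with $n(\varepsilon\sigma)^N/\log n\to\infty$. Let $\hat\rho$ be the histogram on a grid of mesh $\varepsilon\sigma$. Divide each occupied cell into pieces of equal volume, one for each of its data points. Let $\pi$ send each piece to its point and fix the points of empty cells. Now replace $\mu$ by $\hat\rho\,dx$, the kernel by $\kappa(x,y)=k_\sigma(\pi x-\pi y)$, and each cluster by the union of its pieces.

This preserves masses and associations, and moves points by $o(\sigma)$. A general Borel partition corresponds to a fractional assignment of the sample. By convexity, an optimal sample clustering remains optimal among all Borel partitions.

It remains to check (5).

- Bernstein's inequality controls the histogram on the at most $n$ cells of probability at least $1/n$. The probability that some other cell contains $j=\lceil\log n\rceil$ points is at most $n/j!\to0$.
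- The Parzen estimate of a bounded density differs from its mean by $O\big(\sqrt{\log n/(n\sigma^N)}\big)$ uniformly [16]. By (4), this is $o(R^2)$.
- The kernel bounds follow from $\big||z+w|^2-|z|^2\big|\le\varepsilon|z|^2+(1+1/\varepsilon)|w|^2$ with $|w|\le2\sqrt N\varepsilon\sigma$.

### 2.2 Association and perimeter

Let $D=M+\|d-\rho\|_\infty$, so that $d\le D$. Define the *deficit* of a set by $e(S)=D-a(S)$. Since $A(S,S)=\int_Sd\,d\mu-A(S,S^c)$,
$$e(S)=\frac1{\mu(S)}\int_S(M-\rho)\,d\mu+\frac{A(S,S^c)}{\mu(S)}+o(R^2),\tag{7}$$
where the error is nonnegative and uniform in $S$. The Gini approximation keeps only the first term.

Write $|E|$ for volume and $\operatorname{Per}(E)$ for perimeter in $\mathbb R^N$. The second term in (7) is governed by
$$\operatorname{Per}_h(E)=\frac1{\beta h}\int_E\int_{E^c}k_h(x-y)\,dy\,dx.$$
We use three standard facts.

- **(P1)** $\operatorname{Per}_h(E)\le\operatorname{Per}(E)$. To see this, average the bound $|E\triangle(E+z)|\le\int_{\partial^*E}|z\cdot\mathbf n|$ against $k_h(z)$.
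- **(P2)** Suppose $h\to0$, the sets $E_h$ lie in a fixed ball, and $\operatorname{Per}_h(E_h)$ is bounded. Then a subsequence converges in $L^1$ to a set $E$, and along it $\operatorname{Per}(E)\le\liminf\operatorname{Per}_h(E_h)$. See [6, Theorem 4.1] or [8, Lemma 3.3].
- **(P3)** $\operatorname{Per}_h(E)\ge c|E|\min\{h^{-1},|E|^{-1/N}\}$. The Riesz rearrangement inequality reduces this to balls.

**Lemma 1.** *Uniformly over subsets of a ball $B(0,o(1))$,*
$$e(S)\le(1+o(1))\,\frac{\int_Sq+\beta M\sigma\operatorname{Per}(S)}{|S|}+o(R^2),\tag{8}$$
$$e(S)\ge(1-o(1))\,\frac{\int_Sq+\beta M\sigma\operatorname{Per}_{\sigma_-}(S)}{|S|}-o(R^2).\tag{9}$$
*Moreover, every set of positive mass satisfies*
$$e(S)\ge c\min\{1,\sigma\mu(S)^{-1/N}\}.\tag{10}$$

*Proof.* We have $\hat\rho\le M+o(1)$ everywhere, and $\hat\rho\ge M-o(1)$ within distance $\sqrt\sigma$ of the ball. The Gaussian mass beyond distance $\sqrt\sigma$ is $o(\sigma)$. Substituting (2) and (5) in (7), and using (P1), gives (8) and (9).

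For (10), assume $e(S)<M/4$ and put $S'=S\cap\{\rho>M/2\}$. By (7), $\mu(S\setminus S')\le(2/M)e(S)\mu(S)\le\mu(S)/2$. Therefore
$$A(S',S'^c)\le A(S,S^c)+D\mu(S\setminus S')\le Ce(S)\mu(S').$$
Within distance $\sqrt\sigma$ of $S'$ we have $\hat\rho\ge M/3$. By (P3), the left side is at least
$$c|S'|\big(\min\{1,\sigma|S'|^{-1/N}\}-o(\sigma)\big).$$
Since $|S'|\asymp\mu(S)\le1$, the $o(\sigma)$ term can be absorbed. ∎

## 3 Size of Breiman's bias (any number of clusters)

**Theorem 1 (cube-root law).** *Eventually, in every optimal clustering, $F\subset B(0,CR)$ and each foreground cluster has mass at least $c\ell^N$. Consequently,*
$$c\,(K\sigma^N)^{1/3}\le1-\mu(G)\le C\,(K\sigma^N)^{1/3}.$$

*Proof.* Lemma 2 below bounds every foreground deficit by $CR^2$. Then (10) gives the lower bound on cluster masses, and Lemma 3(b) with $\delta=1$ gives the inclusion. Finally, $J\ell^N=R^N\asymp(K\sigma^N)^{1/3}$. ∎

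The lemmas compare the optimum with simple modifications of it. Expanding $A$ gives, for $T\subset S$,
$$\mu(S\setminus T)\big(a(S)-a(S\setminus T)\big)=\mu(T)\big(a(T)-a(S)\big)+2A(T,S\setminus T),\tag{11}$$
$$a(S)-a(S\setminus T)\le2D\,\mu(T)/\mu(S).\tag{12}$$
For $T$ disjoint from $G$,
$$a(G\cup T)-a(G)\ge\frac{\mu(T)}{\mu(G\cup T)}\big(a(T)-a(G)\big).\tag{13}$$
Also, writing $a_0=a(\mathbb R^N)=\bar\rho+o(1)$,
$$a(G)\le\sum_{k=1}^K\mu(S^k)a(S^k)\le a_0.\tag{14}$$

Let $e_*$ be the largest foreground deficit. We record the positions of the foreground clusters by
$$\nu=\sum_{S\ne G}\frac{\mu|_S}{\mu(S)},$$
which gives each of them mass one.

**Lemma 2 (inserting a cluster).** *We have $\mu(G)\to1$ and $e_*\le CR^2$. More precisely, fix $L\ge1$ and let $U\subset B(0,O(R))$ be a ball. Put $U^+=U+[0,L\ell]^N$ and $\eta=(L\ell)^N\nu(U^+)/|U|$. If $\eta\le1/12$, then*
$$(1-6\eta)\,e_*\le\sup_{U^+}q+\frac{CR^2}{L}+C(L\ell)^N+o(R^2).\tag{15}$$

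*Proof.* Merge $G$ with a foreground cluster of deficit $e_*$. By (13), this costs at most $D-e_*$. Then remove a cube $Q$ from the resulting $J$ clusters and make it a new cluster. Optimality gives
$$e_*\le e(Q)+\sum_S\big(a(S)-a(S\setminus Q)\big),\tag{16}$$
where the sum is over those $J$ clusters.

The ball $B(0,\sqrt R)$ contains at least $cJR^{-N/2}$ disjoint cubes of side $\ell$. By (12), the sums in (16) for all these cubes add up to at most $2DJ$. One of the sums is therefore at most $o(1)$, and (8) gives $e_*\to0$. By (7), at least half the mass of $F$ lies in $\{M-\rho\le2e_*\}$. Hence $\mu(F)\to0$.

Next take $Q=z+[0,L\ell]^N$ with $z$ uniform in $U$, and put
$$\chi(Q)=\sum_{S\ne G}\frac{A(S\cap Q,S\setminus Q)}{\mu(S)}.$$
We have $\mathbb E\,\nu(Q)\le\eta$. The probability that $x\in Q$ and $y\notin Q$ is at most
$$C\,1_{U^+}(x)\,(L\ell)^{N-1}|x-y|/|U|.$$
Thus (6) gives $\mathbb E\,\chi(Q)\le C\eta\sigma/(L\ell)$. By Markov's inequality, some $z$ satisfies both $\nu(Q)\le3\eta$ and $\chi(Q)\le CR^2/L$.

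For this cube, no foreground cluster loses more than a quarter of its mass. By (11), the unmerged clusters contribute at most $2e_*\nu(Q)+4\chi(Q)$ to (16). By (12), the merged cluster contributes at most $C(L\ell)^N$. Bounding $e(Q)$ by (8) proves (15).

Finally, take $L=1$ and let $U$ be the ball of volume $12R^N$ centred at the origin. Then $\eta\le1/12$. Since $\ell^N\le R^2$, (15) gives $e_*\le CR^2$. ∎

A bound on deficits controls only averages over clusters. The next lemma rules out thin tentacles and stray points.

**Lemma 3 (trimming a cluster).** *Let $x$ be any point of a foreground cluster $S$.*

*(a) For $C\sigma\le u\le\ell$, we have $\mu(S\cap B(x,u))\ge cu^N$.*

*(b) For each fixed $\delta>0$, the point $x$ is within distance $C_\delta\ell$ of $\{M-\rho<e_*+\delta R^2\}$.*

*Proof.* We first show that every $T\subset S$ of positive mass satisfies
$$4A(T,S\setminus T)\ge\mu(T)\big(e(T)-e(S)\big).\tag{17}$$
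We may assume $\Delta=e(T)-e(S)>0$. Move $T$ to the background. By (11), the association of $S$ changes by
$$\frac{\mu(T)\Delta-2A(T,S\setminus T)}{\mu(S\setminus T)}.$$
By (13) and $a(G)\le a(S)$, that of $G$ changes by at least $-\mu(T)\Delta/\mu(G)$. The total change is nonpositive and $\mu(S)\le\mu(G)/2$, which proves (17).

Put $T_u=S\cap B(x,u)$ and $m(u)=\mu(T_u)>0$. The radii at which a sphere about $x$ separates $y$ from $z$ form an interval of length at most $|y-z|$. Hence (6) gives
$$\int_u^{u+h}A(T_v,S\setminus T_v)\,dv\le C\sigma\,m(u+h).\tag{18}$$

(a) Since $e(S)\le C\sigma/\ell$, inequalities (10) and (17) give a constant $c_1>0$ such that
$$A(T_u,S\setminus T_u)\ge c\,m(u)\min\{1,\sigma m(u)^{-1/N}\}\qquad\text{whenever }m(u)\le c_1\ell^N.$$
At $u=\sigma$ we have $m(u)\le C\sigma^N$, so some $y\in T_\sigma$ satisfies $\int_S\kappa(y,z)\,d\mu(z)\ge c$. The Gaussian upper bound in (5) then gives $m(u_0)\ge c\sigma^N$ for $u_0=C_0\sigma$, with $C_0$ a large constant.

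For $u\ge u_0$, the displayed lower bound is at least $c\sigma m(u)^{1-1/N}$. Define
$$u_{j+1}=u_j+C_1m(u_j)^{1/N}$$
with $C_1$ large. By (18), $m(u_{j+1})\ge2m(u_j)$ as long as $m(u_{j+1})\le c_1\ell^N$. If $u_j\le u<u_{j+1}$ and $m(u)\le c_1\ell^N$, summing a geometric series gives
$$u\le u_0+Cm(u)^{1/N}\le C'm(u)^{1/N}.$$
If instead $m(u)>c_1\ell^N$, assertion (a) is immediate.

(b) Suppose $M-\rho\ge e_*+\delta R^2$ on $B(x,\Lambda\ell)$. By (7) and (17),
$$A(T_v,S\setminus T_v)\ge\delta R^2m(v)/4\qquad(v\le\Lambda\ell).$$
By (18), in this range $m$ doubles over every interval of length $C\ell/\delta$. But $m(\ell)\ge c\ell^N$ by (a), while $m(\Lambda\ell)\le C\Lambda^N\ell^N$. This bounds $\Lambda$ in terms of $\delta$. ∎

**Practical considerations.** Scott's rule $\sigma\asymp n^{-1/(N+4)}$ satisfies (4) in every dimension. For $K=o(n^{N/(N+4)})$, the number of points outside the largest cluster is therefore of order
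$$K^{1/3}\,n^{1-\frac{N}{3(N+4)}}.$$
For three-dimensional features such as colours, this is $K^{1/3}n^{6/7}$. Every lower mode belongs to the background, however well separated it is.

**Data on a line.** For $N=1$ the law becomes
$$\mu(F)\asymp\min\{(K\sigma)^{1/3},\,K\sqrt\sigma\}.$$
Indeed, we used $N\ge2$ only to obtain $\ell^N\le CR^2$. This still holds when $N=1$ and $\ell\le\sqrt\sigma$.

If $\ell>\sqrt\sigma$, then $R^2\le C\sqrt\sigma$. Compare the optimum with $J$ adjacent intervals of length $\sqrt\sigma$ at the mode. By (8) and (12),
$$\sum_{S\ne G}e(S)+a_0-a(G)\le CJ\sqrt\sigma.$$
By (14) and $e_*\to0$, we have $a_0-a(G)\ge c\mu(F)$. This gives the upper bound. At least half the foreground clusters have deficit $O(\sqrt\sigma)$, so (10) gives the lower bound.

## 4 Shape of Breiman's bias (few clusters)

Section 4.1 derives the criterion that replaces Gini at scale $r$. Section 4.2 studies its solution for two clusters.

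### 4.1 Kernel K-means and an isoperimetric criterion

For disjoint bounded sets $E_1,\dots,E_J$ of positive volume, define
$$\textbf{(mode criterion)}\qquad\sum_{k=1}^J\left(\frac{\operatorname{Per}(E_k)+\int_{E_k}q}{|E_k|}+b\,|E_k|\right),\tag{19}$$
where $b=M(M-\bar\rho)$ for $N=2$ and $b=0$ for $N\ge3$.

**Theorem 2 (limit for fixed $K$).** *Every sequence of optimal clusterings has a subsequence along which the rescaled foreground clusters $S^k/r$ converge in $L^1$ to sets $E_k$ minimizing (19). They also converge in Hausdorff distance to the supports of these sets.*

*Proof.* Consider disjoint sets $B_1,\dots,B_J\subset B(0,O(r))$ with deficits $o(1)$, and let $B$ be their union. Both $A(B,B)$ and $A(B,\mathbb R^N)$ equal $(M+o(1))\mu(B)$. Therefore
$$a(B^c)=\frac{a_0-2A(B,\mathbb R^N)+A(B,B)}{1-\mu(B)}=a_0-\big(M(M-\bar\rho)+o(1)\big)|B|.$$
The objective of the clustering $(B_1,\dots,B_J,B^c)$ is thus
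$$JD+a_0-r^2\left(\sum_k\Big[\frac{e(B_k)}{r^2}+b\,|B_k/r|\Big]+o(1)\right).$$

By Theorem 1, the sets $S^k/r$ lie in a fixed ball and have volumes bounded below. By (9) and Lemma 2, their perimeters $\operatorname{Per}_{\sigma_-/r}$ are bounded. Hence (P2) gives disjoint subsequential limits $E_k$. It also shows that the lower limit of the expression in parentheses is at least (19) evaluated at $(E_k)$.

For any competitor $(E_k')$ of finite perimeter, take $B_k=rE_k'$. By (8), the upper limit of the same expression is at most (19) evaluated at $(E'_k)$. Optimality shows that $(E_k)$ is a minimizer.

Every point of the support of $E_k$ is approached by $S^k/r$, by $L^1$ convergence. Conversely, Lemma 3(a) shows that a point of $S^k/r$ at a fixed distance from that support would contribute a fixed volume to $(S^k/r)\setminus E_k$. This proves Hausdorff convergence. ∎

### 4.2 Convexity and uniqueness for two clusters

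**Theorem 3 (shape of the isolated cluster).** *Let $K=2$.*

*(a) For $N\ge3$, criterion (19) has a unique minimizer up to null sets, and it is a convex body. Hence $F/r$ converges to this body along the whole sequence.*

*(b) If $H=\xi I$, the unique minimizer for every $N\ge2$ is the centred ball of radius*
$$\left(\frac{N+2}{\xi+4\pi b}\right)^{1/3}.$$

*(c) If $H$ is not a multiple of $I$, no ellipsoid $\{q\le t\}$ is a minimizer.*

*Proof.* Minimizers exist by Theorem 2.

(a) Use coordinates in which $H$ is diagonal. Steiner symmetrization in a coordinate direction preserves volume and does not increase perimeter. It strictly decreases $\int_Eq$ unless it leaves $E$ unchanged. The indicator of a minimizer is therefore even in each $x_i$ and nonincreasing in $|x_i|$, up to null sets. Taking a density point with no zero coordinate shows that every minimizer contains a box around the origin.

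Let $E,E'$ be minimizers, with value $\Lambda$. Choose a nonzero smooth $\varphi\ge0$ supported in a box contained in both. Scale it down until $V=q-\Lambda-\varphi$ is convex. Every bounded set $W$ satisfies
$$\operatorname{Per}(W)+\int_WV\ge-\int\varphi,$$
with equality for $E$ and $E'$. The right side is negative. Lemma 4 below, applied in a ball containing both sets, shows that they coincide and are convex.

(b) At fixed volume, the centred ball minimizes perimeter and uniquely minimizes $\int_Eq$. For radius $u$, the value of (19) is
$$\frac Nu+\frac{N\xi u^2}{2(N+2)}+\pi bu^2.$$
Minimizing over $u$ gives the stated radius.

(c) If a minimizer has smooth boundary, its first variation shows that the sum of its principal curvatures plus $q$ is constant there. On $\{q=t\}$ this forces constant mean curvature, and an ellipsoid with that property is a ball. ∎

The convexity assertion in the next lemma is in the spirit of [13]. We give a direct proof using the Prékopa–Leindler inequality and a Gaussian energy of the kind used in threshold dynamics [15].

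**Lemma 4.** *Let $V$ be continuous and convex on a closed ball $\Omega$. If the minimum of $\operatorname{Per}(E)+\int_EV$ over $E\subset\Omega$ is negative, then the minimizer is unique and convex, up to null sets.*

*Proof.* Put $\Phi_s(E)=\operatorname{Per}(E)+\int_E(V+s)$. Choose $s_0>0$ such that $\min\Phi_s<0$ for $|s|\le s_0$. For small $h$, let $g_s=\frac12e^{\beta h(V+s)}$ and
$$\Phi_{s,h}(E)=\frac1{\beta h}\left(2\int_Eg_s-\int_Ek_h*1_E\right)=\operatorname{Per}_h(E)+\int_E(V+s)+O(h).$$

*Step 1: a convex candidate.* Call a nonempty compact set $E\subset\Omega$ *$s$-admissible* if $k_h*1_E\ge g_s$ on $E$. Suppose $E$ is $s$-admissible and $E'$ is $s'$-admissible. For $x\in E$, $x'\in E'$ and $0<t<1$, the Prékopa–Leindler inequality gives
$$\big(k_h*1_{(1-t)E+tE'}\big)\big((1-t)x+tx'\big)\ge g_s(x)^{1-t}g_{s'}(x')^t.$$
Since $\log g_s(x)$ is jointly convex in $(s,x)$,
$$(1-t)E+tE'\quad\text{is }\big((1-t)s+ts'\big)\text{-admissible}.\tag{20}$$

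The extension of $\Phi_{s,h}$ to functions with values in $[0,1]$ is concave and weak-* continuous. It therefore attains its minimum at an indicator $1_W$. By (P1), this minimum is negative, so $|W|>0$. The first variation gives $k_h*1_W\ge g_s$ almost everywhere on $W$. Enlarging $W$ to $\{x\in\Omega:k_h*1_W\ge g_s\}$ does not increase the energy. Thus we may take $W$ to be $s$-admissible.

Let $Z=Z_{s,h}$ be the closure of the union of all $s$-admissible sets. It is $s$-admissible by continuity. By (20) and maximality, it is convex.

*Step 2: the candidate is a minimizer.* The sets $W_t=(1-t)W+tZ$ are $s$-admissible and increase from $W$ to $Z$.

Their volume is continuous in $t$. Right continuity follows from compactness. For left continuity, note that $\bigcup_{t'<t}W_{t'}$ contains $(1-t)W+t\operatorname{int}Z$. The rest of $W_t$ is null: each of its points lies on the boundary of a convex body whose interior it avoids, so it has no density points.

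For $t<t'$, put $\Delta=W_{t'}\setminus W_t$. Admissibility of $W_{t'}$ gives
$$\beta h\big(\Phi_{s,h}(W_{t'})-\Phi_{s,h}(W_t)\big)=2\int_\Delta(g_s-k_h*1_{W_{t'}})+\int_\Delta k_h*1_\Delta\le k_h(0)|\Delta|^2.$$
Summing over finer and finer partitions of $[0,1]$ gives $\Phi_{s,h}(Z)\le\Phi_{s,h}(W)$.

*Step 3: passage to the limit.* Fix $0<s<s_0$ and put $t=2s/(s_0+s)$. By (20),
$$Z_{s,h}\supset(1-t)Z_{-s,h}+tZ_{s_0,h}.$$
By (P1) and (P2), along a sequence $h\to0$ the sets $Z_{\pm s,h}$ converge to convex minimizers $Z_{\pm s}$ of $\Phi_{\pm s}$. The inclusion gives $|Z_s|\ge(1-t)^N|Z_{-s}|$.

For $s'<s''$, submodularity of perimeter gives
$$\Phi_{s'}(E'\cup E'')+\Phi_{s''}(E'\cap E'')\le\Phi_{s'}(E')+\Phi_{s''}(E'')-(s''-s')|E''\setminus E'|.$$
So every minimizer of $\Phi_{s''}$ lies in every minimizer of $\Phi_{s'}$, up to a null set. In particular, every minimizer of $\Phi_0$ lies between $Z_s$ and $Z_{-s}$. Since $|Z_{-s}\setminus Z_s|\to0$ as $s\downarrow0$, it equals the increasing union of the convex sets $Z_s$. ∎

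**Example 1 (normal data).** For the standard normal density, $H=MI$. The isolated cluster is asymptotically a ball of radius
$$\left(\frac{(N+2)\sigma}{\sqrt{2\pi}}\right)^{1/3}\quad(N\ge3),\qquad\left(\frac{2\sigma}{\sqrt{2\pi}}\right)^{1/3}\quad(N=2).$$
The planar constant is different because there the loss to the background has the same order as the cluster's own deficit.

## 5 Shape of Breiman's bias (many clusters)

By Theorem 3(c), a single cluster at an anisotropic mode does not follow the density level sets. This section shows that a large group of clusters does.

Define the packing constant
$$\gamma=\sup\ L^{-N}\sum_i\left(1-\frac{\operatorname{Per}(E_i)}{|E_i|}\right),\tag{21}$$
where the supremum is over $L>0$ and finite families of disjoint subsets of $[0,L]^N$ of positive volume. A large cube shows that $\gamma>0$. The isoperimetric inequality gives $\gamma\le(N+1)^{-(N+1)}/|B(0,1)|$. By scaling, replacing the number $1$ in (21) by $t$ changes the supremum to $\gamma t_+^{N+1}$.

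Choose $\lambda$ so that $(N+1)\gamma\int(\lambda-q)_+^N=1$. Explicitly,
$$\lambda^{3N/2}=\frac{\Gamma(1+3N/2)\sqrt{\det H}}{(N+1)!\,(2\pi)^{N/2}\,\gamma}.\tag{22}$$
Let $\tilde\nu$ be the image of the probability measure $\nu/J$ under $x\mapsto x/R$.

**Theorem 4 (ellipsoid limit).** *If $K\to\infty$ and $K\sigma^N\to0$, then $F/R$ converges in Hausdorff distance to $\{q\le\lambda\}$. Moreover, $\tilde\nu$ converges weakly to the distribution with density*
$$(N+1)\gamma\,(\lambda-q)_+^N.$$

*Proof.* Apply Lemma 5 below with $\theta=\lambda+s\varphi$, where $\varphi$ is bounded and Lipschitz and $s>0$. Combining its two inequalities gives
$$s\limsup\int\varphi\,d\tilde\nu\le\gamma\int\Big[(\lambda+s\varphi-q)_+^{N+1}-(\lambda-q)_+^{N+1}\Big].$$
Divide by $s$, let $s\downarrow0$, and repeat with $-\varphi$. This proves weak convergence. In particular, $F/R$ approaches every point of the ellipsoid.

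For the other inclusion, fix $\delta>0$ and a closed ball $U_0\subset\{\lambda<q<\lambda+\delta\}$. Apply (15) with $U=RU_0$ and fixed $L$. Weak convergence gives $\eta\to0$, and $(L\ell)^N=o(R^2)$ because $J\to\infty$. Therefore
$$\limsup e_*/R^2\le\lambda+\delta+C/L.$$
Let $L\to\infty$ and $\delta\downarrow0$. Since $\ell=o(R)$, Lemma 3(b) now places all of $F/R$ within $o(1)$ of $\{q\le\lambda\}$. ∎

**Lemma 5.** *Let $J\to\infty$ and put $\bar e=(JR^2)^{-1}\sum_{S\ne G}e(S)$. For every bounded Lipschitz function $\theta$,*
$$\bar e\ge\int\theta\,d\tilde\nu-\gamma\int(\theta-q)_+^{N+1}-o(1).\tag{23}$$
*Also,*
$$\bar e\le\lambda-\gamma\int(\lambda-q)_+^{N+1}+o(1).\tag{24}$$

*Proof of (23).* Put $h=\sigma_-/\ell\to0$ and $E_S=S/\ell$. By Theorem 1, Lemma 2 and (9), uniformly over foreground clusters,
$$\frac{e(S)}{R^2}\ge\frac1{|S|}\int_Sq(x/R)\,dx+\frac{\operatorname{Per}_h(E_S)}{|E_S|}-o(1).$$

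Cut the sets $E_S$ by a uniformly shifted grid of cubes $Q$ with fixed side $L$. The grid separates $x$ from $y$ with probability at most $C|x-y|/L$. Hence some shift satisfies
$$\sum_S\sum_Q\frac{\operatorname{Per}_h(E_S\cap Q)}{|E_S|}\le\sum_S\frac{\operatorname{Per}_h(E_S)}{|E_S|}+\frac{CJ}L.$$
Let $t_Q$ be the value of $\theta-q$ at the centre of $J^{-1/N}Q$, a cube whose side tends to zero. For each $S$, the weights $|E_S\cap Q|/|E_S|$ sum to one. Taking positive parts and bounding each weight by one gives
$$J\left(\int\theta\,d\tilde\nu-\bar e\right)\le\sum_Q\sum_S\left(t_Q-\frac{\operatorname{Per}_h(E_S\cap Q)}{|E_S\cap Q|}\right)_++\frac{CJ}L+o(J),$$
where null intersections are omitted.

Each inner sum is at most $\gamma(t_Q)_+^{N+1}L^N+o(1)$, uniformly in $Q$. Indeed, by (P3), the sets giving positive terms have volumes bounded below. Their number and their perimeters $\operatorname{Per}_h$ are therefore bounded. If the estimate failed along a subsequence, (P2) would produce a limiting family contradicting the scaled form of (21).

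Only $O(J)$ cubes meet the sets $E_S$. Dividing by $J$ gives a Riemann sum with upper limit at most $\gamma\int(\theta-q)_+^{N+1}$. Letting $L\to\infty$ proves (23).

*Proof of (24).* For disjoint sets $B_1,\dots,B_J\subset B(0,CR)$, optimality together with (12) and (14) gives
$$\sum_{S\ne G}e(S)\le\sum_ie(B_i)+CR^N.$$
The last term is $o(JR^2)$, so it suffices to construct good sets $B_i$.

Fix a small $\zeta>0$. Choose a family in (21) with value $v\ge\gamma-\zeta^2$, and let $p$ be its number of sets per unit volume. The affine function $v+(t-1)p$ lies below $\gamma t^{N+1}$ for $t>0$. Taking $t=1\pm\zeta$ gives $p=(N+1)\gamma+O(\zeta)$.

Fill $\{q<\lambda\}$, except for volume $\zeta$, with finitely many disjoint cubes $U$ on each of which $q$ varies by at most $\zeta$. Let $t_U>0$ be the value of $\lambda-q$ at the centre of $U$. Inside $RU$, repeat the chosen family periodically, dilated by $\ell/t_U$. The total number of sets is
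$$(1+o(1))\,Jp\sum_U|U|\,t_U^N=J\big(1+O(\zeta)+o(1)\big).$$
By (8), a copy $B$ of $E_i$ placed in $RU$ satisfies
$$\lambda-\frac{e(B)}{R^2}\ge t_U\left(1-\frac{\operatorname{Per}(E_i)}{|E_i|}\right)-\zeta-o(1).$$
Summing over all copies,
$$\sum_B\left(\lambda-\frac{e(B)}{R^2}\right)\ge J\left(\gamma\int(\lambda-q)_+^{N+1}-O(\zeta)-o(1)\right).$$

To obtain exactly $J$ sets, delete the surplus or add cubes of side $\ell$ in $B(0,CR)$ outside the dilated ellipsoid. Each such change lowers the sum by at most a constant. Letting $\zeta\downarrow0$ proves (24). ∎

**Example 2 (planar data).** A regular hexagon of unit area has a subset with perimeter-to-area ratio $\sqrt\pi+\sqrt[4]{12}$, see [10]. Tiling by hexagons of the best size gives
$$\frac4{27(\sqrt\pi+\sqrt[4]{12})^2}\le\gamma\le\frac1{27\pi}.$$
The axes of the limiting ellipse are proportional to $\gamma^{-1/6}$, so these bounds determine them to within one percent.

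## 6 Discussion (scope of the cube-root law)

The isolated clusters stop shrinking while they are still much wider than the kernel. At that scale the Gini approximation to their association has vanishing relative error. It still misses their size, because the density is so flat at its mode that a small boundary term decides the optimum.

Our theorems concern global optima of (1), and do not describe the local optima reached by Lloyd's algorithm. Condition (4) is sufficient, and we do not claim that it is necessary. We have not computed $\gamma$, or proved uniqueness in (19) for two clusters at an anisotropic planar mode. Theorem 4 allows the background to occupy small gaps between the foreground clusters.

## 7 Conclusions

For $N\ge2$ and small $K\sigma^N$, Breiman's bias leaves a fraction of order $(K\sigma^N)^{1/3}$ of the data outside one giant cluster. All of that data lies near the highest mode. Its shape is governed by an isoperimetric criterion when $K$ is fixed, and approaches a density level set as $K$ grows. Adding clusters therefore weakens the bias only slowly, which supports treating it through the weights or the kernel, as proposed in [1].
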